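# Minimum concave cost flows in branching grid networks: inapproximability under a lattice assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimum concave cost flows over a grid in which one dimension is a fixed number $T$ of periods and the other is a tree of facilities, rather than a path of echelons. Sources and sinks may lie anywhere, and supplies are written in binary. The problem is solvable in pseudo-polynomial time. We show that it nevertheless has no polynomial-time approximation scheme, under a standard assumption on lattices.

Precisely, there are absolute constants $T$ and $\delta>0$ such that a polynomial-time algorithm with any constant ratio below 2 would approximate the length of the shortest vector of an $n$-dimensional lattice within a factor $n^2$ in time $2^{O(n^{1-\delta})}$. This holds without capacities and with pure fixed charges. It also holds for capacitated networks of a fixed treewidth with charges 0 and 1. The proof amplifies a network coding advantage while keeping the treewidth constant. The constant $T$ is very large.

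## 1 Introduction

We consider the minimum concave cost flow problem over a *branching grid* (BCFG). Write $[n]=\{1,\dots,n\}$. Let $\Theta$ be a rooted tree of facilities and let $T$ be the number of periods. The grid has a node $v_{l,\tau}$ for each facility $l$ and each $\tau\in[T]$. It has *forward arcs* $(v_{l,\tau},v_{l,\tau+1})$, and *downward arcs* $(v_{l,\tau},v_{l',\tau})$ for every child $l'$ of $l$. Given integer supplies $b(v)$, capacities $U_a$ and nonnegative concave costs $c_a$, the problem is

$$
\min\sum_a c_a(f_a)\quad\text{s.t.}\quad \sum_{a\in \mathrm{out}(v)}f_a-\sum_{a\in \mathrm{in}(v)}f_a=b(v)\ \ \forall v,\qquad 0\le f_a\le U_a\ \ \forall a. \tag{1}
$$

A cost is a *fixed charge* if it vanishes at 0 and is constant on positive flows. Forward arcs model inventory, and downward arcs model shipments in a distribution network.

When $\Theta$ is a path, BCFG is the grid problem of Ahmed, He, Li and Nemhauser [1]. The two dimensions are then interchangeable, so fixing $T$ is the same as fixing their number of echelons. They prove NP-hardness for four echelons, even without capacities. Their reduction from the partition problem separates cost $n$ from cost $n+1$, so one extra setup repairs any imbalance.

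This suggests a question. In a network of fixed width, can the difficulty of balancing large numbers exactly always be bought off with a small fraction of extra setups? We show that it cannot once the echelons may branch, unless lattice problems are far easier than is believed.

Let $\lambda_1(\mathcal L)$ be the Euclidean length of a shortest nonzero vector of a lattice $\mathcal L$. In the problem $n^2$-GapSVP we are given a basis of a full-rank lattice $\mathcal L\subset\mathbb Q^n$, and must distinguish $\lambda_1(\mathcal L)\le1$ from $\lambda_1(\mathcal L)>n^2$.

**Theorem 1.1.** *There are absolute constants $T$ and $\delta>0$ with the following property. Suppose that one of the following problems has a deterministic polynomial-time approximation algorithm with a constant ratio smaller than 2:*

1. *uncapacitated BCFG with $T$ periods and fixed charges;*
2. *problem (1) on capacitated networks of treewidth less than $T$, with fixed charges 0 and 1.*

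*Then $n^2$-GapSVP can be solved deterministically in time $2^{O(n^{1-\delta})}$ times a polynomial in the input length.*

To our knowledge, no such running time is known for any polynomial approximation factor. Its impossibility is a standard assumption of lattice-based cryptography [2]. The assumption is stronger than $\mathrm P\ne\mathrm{NP}$, and we do not prove NP-hardness of approximation.

Table 1 places the result. Its first column follows from dynamic programming over $\Theta$, with the $T$ flows entering a facility as the state.

**Table 1: Uncapacitated BCFG with a sufficiently large fixed $T$**

| Facilities | Polynomially bounded supplies | Supplies in binary |
|---|---|---|
| Path | P | NP-hard [1] |
| Tree | P | No constant ratio below 2, under the lattice assumption **(new)** |

The reduction gives every edge a list of permitted flow values. Leaving the list costs one extra setup. Many copies of a hard linear equation are written into different digit positions of the flow, which we call *channels*. A copy can be evaded only by leaving the lists along a whole path, and we arrange that evading all copies requires almost every edge. If an edge had to store separate data for each channel, its list would be too long. Network coding lets one stored value serve several channels.

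We next review related work. Fully polynomial approximation schemes are known for single-item capacitated lot-sizing [3], for fixed-cost flows in series-parallel networks [4], and for single-pair capacitated network design in outerplanar graphs [5]. Strong inapproximability is known for general directed networks [6], whose treewidth is unbounded. We know of no earlier result that excludes a polynomial-time approximation scheme for (1) with nondecreasing costs at a fixed treewidth.

Two ideas come from elsewhere. First, Lemma 2.1 describes an undirected network in which coding beats routing, contrary to a conjecture of Li and Li [7]. We claim no priority for this. Its design uses three shears, borrowed side wires and a central sum, and is adapted from our recollection of the finite network in [8]. Borrowing occupied registers is the idea behind catalytic computation [9]. We prove the lemma in full. Second, Braverman, Garg and Schvartzman [10] showed that a coding advantage can be amplified by recursive substitution. What we add is an amplification at constant treewidth, using the digits of a single commodity, and its conversion into hardness of approximation.

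The paper proceeds as follows. Section 2 constructs a fixed template, and Section 3 amplifies it. Section 4 derives the hardness results, and Section 5 concludes.

## 2 The template and its gain

In Sections 2 and 3, flows may be negative and vector-valued. A flow *sends $\xi$ from $u$ to $v$* if its net outflow is $\xi$ at $u$, $-\xi$ at $v$, and zero elsewhere. Distances and connectivity ignore directions.

**Lemma 2.1.** *There are a connected directed multigraph $H$, pairs $(s_i,t_i)$ of distinct vertices for $i\in[k]$, integer linear forms $\ell_e(\xi_1,\dots,\xi_k)$ and integers $\mu_{i,e}$ such that:*

*(a) for every $\xi$ and $i$, the edge values $\mu_{i,e}\ell_e(\xi)$ send $\xi_i$ from $s_i$ to $t_i$;*

*(b) $\sum_i\operatorname{dist}(s_i,t_i)>|E(H)|$.*

**Proof.** We first build a linear code that delivers each variable from its source to its sink, with one message per edge.

A *box* with sign $\epsilon=\pm1$ has vertices $B,B',a_1,\dots,a_5,a'_1,\dots,a'_5$. It receives inputs $X_j$ at $a_j$ and $Y_1,\dots,Y_5$ at $B$. It also has 20 variables $\sigma_{ij}$, $i\ne j$, of its own, with source $B$ and sink $B'$. The following messages are sent in order, each along its own path of the stated length.

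| Path | Message | Length | Number |
|---|---|---|---|
| $B\to a_j$ | $\sigma_{ij}$ | 1 | 20 |
| $a_j\to a'_i$ | $\sigma_{ij}+X_j$ | 1 | 20 |
| $a'_i\to B'$ | $\sigma_{ij}+X_j$ | 1 | 20 |
| $a_j\to B'$ | $X_j$ | 2 | 5 |
| $B'\to B$ | $\sum_jX_j$ | 3 | 1 |
| $B\to a'_i$ | $Y_i+\epsilon\big(\sum_jX_j+\sum_{j\ne i}\sigma_{ij}\big)$ | 2 | 5 |

The box has 83 edges. Vertex $B'$ learns every $X_j$ and every $\sigma_{ij}$, and $a'_i$ learns $Y_i+\epsilon X_i$.

Give $B,a_j,a'_i,B'$ the heights $0,1,2,3$, and interpolate along the paths. Every edge changes the height by exactly one, and $a_i$ is not adjacent to $a'_i$. Hence, inside the box,

$$
\operatorname{dist}(a_i,B')\ge2,\quad \operatorname{dist}(B,a'_i)\ge2,\quad \operatorname{dist}(B,B')\ge3,\quad \operatorname{dist}(a_i,a'_i)\ge3. \tag{2}
$$

Now use three stages with signs $+1,-1,+1$. Stage $r$ has 25 boxes, one for each line of $[5]^3$ parallel to axis $r$. In stage $r$, a point $\omega\in[5]^3$ uses index $\omega_r$ in the box of its line. For each $\omega$ and $r=1,2$, add two *connectors*, each a path of length 4. One leads from $B'$ in stage $r$ to $B$ in stage $r+1$. The other leads from $a'_{\omega_r}$ to $a_{\omega_{r+1}}$. They carry the two outputs that belong to $\omega$.

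Introduce variables $X_\omega$ and $Y_\omega$ with sources $a_{\omega_1}$ and $B$ in stage 1. The outputs at $(B',a')$ in the three stages are

$$(X_\omega,\ X_\omega+Y_\omega),\qquad (X_\omega+Y_\omega,\ -Y_\omega),\qquad(-Y_\omega,\ X_\omega).$$

We take $a'_{\omega_3}$ in stage 3 as the sink of $X_\omega$, and $B'$ in stage 3 as the sink of $Y_\omega$.

Each of these 250 pairs has distance at least 15. A path that uses more than two connectors uses at least four, and so has length at least 16. Suppose instead that it uses two, belonging to points $\omega'$ and $\omega''$. Then $\omega'$ agrees with $\omega$ in coordinates 2 and 3, and with $\omega''$ in coordinates 1 and 3. Also $\omega''$ agrees with $\omega$ in coordinates 1 and 2. Hence $\omega'=\omega''=\omega$. A path that crosses each box as $a\to B'$ or $B\to a'$ ends at the other variable's sink. So some box is crossed in another way, and (2) gives length at least $2+2+3+8=15$.

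Each of the 1500 variables $\sigma$ has distance at least 3. The distances therefore sum to at least $3750+4500=8250$. The number of edges is $75\cdot83+500\cdot4=8225$. This proves (b).

For (a), let $\ell_e$ be the message on $e$, and fix $i$. The *inputs* of a vertex are its incoming messages and source variables. Its *outputs* are its outgoing messages and decoded variables. Each output $o$ is an integer combination $\sum_p\kappa_{o,p}\,p$ of earlier inputs.

Put $\mu=1$ on the decoded $\xi_i$, and $\mu=0$ on the other decoded variables. Working backwards in time, put $\mu(p)=\sum_o\kappa_{o,p}\mu(o)$. Then $\mu(p)$ is the coefficient with which $p$ reaches the decoded $\xi_i$. Since decoding is correct, $\mu$ is 1 on the source variable $\xi_i$ and 0 on the other source variables. At every vertex,

$$\sum_o\mu(o)\,o=\sum_p\mu(p)\,p.$$

This is the flow balance in (a), with $\mu_{i,e}=\mu(e)$. ∎

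We next give all pairs the same two terminals. A *leveled path* is a directed path from $s$ to $t$, together with an ordered set of *channels* and some extra edges called *chords*. Each chord has a channel as its *level*.

A set $F$ of path edges *joins* two vertices *at level $c$* if they are connected by $F$ and the chords of level at most $c$. Their *distance at level $c$* is the least size of such a set. Values on the path edges *send $\xi$ at level $c$* if they extend to such a flow using only chords of level at most $c$.

**Lemma 2.2.** *There is a leveled path with $E$ edges and channels $1,\dots,k$, where $k\ge2$, together with positive integers $h_j$, integer linear forms $\lambda_e$ in the coordinates of $\xi_1\in\mathbb Z^{h_1},\dots,\xi_k\in\mathbb Z^{h_k}$, and vectors $\varphi_{j,e}\in\mathbb Z^{h_j}$, such that:*

*(a) the values $\varphi_{j,e}\lambda_e(\xi)$ send $\xi_j$ from $s$ to $t$ at level $j$;*

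*(b) the $s$–$t$ distances $D_j$ at level $j$ are positive, and $\rho:=\frac1E\sum_jh_jD_j>1$.*

**Proof.** At first we allow channel $j$ to have its own terminals $(s_j,t_j)$. Double every edge of $H$, and run an independent copy of the variables on the new edges. Lay out an Euler tour as a path, changing signs where an edge is reversed. Join positions that visit the same vertex by chords of level 1. Finally append one edge with $\lambda_e=0$.

Now (a) and (b) hold for the individual terminals, with all $h_j=1$. Moreover, the ends of the path have positive distance even when all chords are used.

For $j=1,\dots,k$ in turn, we move the terminals of channel $j$ to the ends. Before step $j$, all chords have level at most $j$, and the channels $i<j$ already have terminals $s,t$.

Let $r=\max_iD_i$, and concatenate $r+m+r$ copies of the current path. The $m$ middle copies alternate in orientation, so consecutive ones are glued $t$ to $t$ or $s$ to $s$. Reorient all edges along the new path, adjusting signs. Call the two outer groups of $r$ copies *spacers*. Add the following chords of level $j$:

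- from every middle copy of $s_j$ to the new start, and from every middle copy of $t_j$ to the new end;
- for each $i>j$, between all middle copies of $s_i$, and between all middle copies of $t_i$.

For $i<j$, send the same vector $\xi_i$ through all copies in series. Then $h_i$ is unchanged and $D_i$ is multiplied by $m+2r$. For $i\ge j$, give each middle copy its own independent vector, and give the spacers zero. Then $h_i$ is multiplied by $m$. Each edge still has a single linear form, and (a) holds.

For $i\ge j$, the distance $D_i$ does not decrease. A route that crosses a spacer has length at least $r$. A route that avoids the spacers projects to a walk in one old copy, because the remaining gluings and new chords identify only vertices with the same name. Here the new start and end are named $s_j$ and $t_j$. In particular, the new ends have positive distance when all chords are used.

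The step multiplies $\rho$ by at least $m/(m+2r)$. A large enough $m$ keeps $\rho>1$. ∎

We fix this leveled path and call it the *template*. We also fix an even integer $C$ that is divisible by every $h_j$. We take $C$ to be at least $E$, $k$ and $\rho$, at least the coefficient $\ell_1$-norm of every $\lambda_e$, and at least every $\|\varphi_{j,e}\|_\infty$.

## 3 Amplification at constant treewidth

A *test* of a channel is an ordered pair $(v,u)$ of vertices. For a vertex set $X$, let $\partial X$ be the set of path edges and chords with exactly one end in $X$. The main construction is the following.

**Proposition 3.1.** *Fix $\eta\in(0,1)$. Let $g,R\ge1$ be integers, and let $n$ be a multiple of $J=C^{2g}$. In time polynomial in $W$ and $n$, one can construct a leveled path with $W$ edges, tests for its channels, and integer $n\times p$ matrices $\Phi_{c,e}$, with the following properties.*

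*(a) The treewidth, including chords, is at most $\max\{E,3\}$. We have $\log W=O(gC^{3g})$ and $p=O(n/\rho^g)$. The absolute row sums of each $\Phi_{c,e}$ are at most $C^g$.*

*(b) For every $x\in\mathbb Z^n$ with $\|x\|_\infty\le R$, there are labels $z_e\in\mathbb Z^p$ with $\|z_e\|_\infty\le C^gR$ and the following property. For each channel $c$, the values $\Phi_{c,e}z_e$ send $x$ at level $c$ from $v$ to $u$, simultaneously for all tests $(v,u)$ of $c$.*

*(c) For every set $F$ of fewer than $(1-\eta)W$ path edges, there are a channel $c$ and a vertex set $X$ as follows. The set $\partial X$ contains no edge of $F$, no chord of level at most $c$, and at most $C^{3g}$ path edges. The set $X$ contains the first vertex of exactly one test of $c$, and the second vertex of none.*

### 3.1 Splitting and closing channels

Put

$$\nu=\frac nJ,\qquad \Delta=\frac{\eta\rho^g}{2J},\qquad d=\Big\lceil\frac{1-\eta}{\Delta}\Big\rceil\le\frac{3J}{\eta\rho^g},\qquad p=d\nu.$$

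During the construction every channel is *open* or *closed*, and the open channels come first in the order. An open channel $c$ has a depth $i_c$ and a dimension $n_c$, which is the number of rows of its matrices.

We start with one edge, no chords, and $d$ open channels of depth 0 and dimension $\nu$. Their matrices select the $d$ blocks of a label. We then repeatedly apply one of two operations to the last open channel $c$.

**Split, if $i_c<g$.** Replace each template edge by a copy of the current leveled path. Replace $c$, at its position in the order, by open channels $c_1<\dots<c_k$. Channel $c_j$ has depth $i_c+1$ and dimension $h_jn_c$. Old chords of level $c$ receive level $c_1$, and template chords of level $j$ receive level $c_j$. For an edge $e'$ in the copy that replaces $e$, put

$$\Phi_{c_j,e'}=\varphi_{j,e}\otimes\Phi_{c,e'}.$$

**Close, if $i_c=g$.** Here $n_c/\nu$ divides $C^g$, so $M=n/n_c$ is an even integer with $M\le J$. Concatenate $M$ copies, the $i$th running from $u_{i-1}$ to $u_i$. Add chords of level $c$ from $u_0$ to the other even-indexed $u_i$, and from $u_1$ to the other odd-indexed $u_i$. Close $c$, and give it the test $(u_1,u_0)$. In copy $i$, pad $\Phi_{c,e'}$ with zero rows so that it occupies the $i$th block of $\mathbb Z^n$.

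In both operations, the copies inherit all other matrices, chords and tests. A *phase* consists of the operations on one initial channel and its descendants. After $d$ phases all channels are closed.

A set $F$ of path edges *defeats* a test of $c$ if it joins the ends of at least one of that test's $M$ copies, at level $c$ and inside the copy. We call $F$ *admissible* if it defeats every test.

### 3.2 Proof of Proposition 3.1

We prove three claims by induction on the operations. In them, $W$ denotes the current length. New chords never have a level at or before an earlier open channel. Such a channel therefore sees the copies simply in series.

**Claim 3.2.** *Let $\|x\|_\infty\le R$. For each open $c$, let $\xi_c\in\mathbb Z^{n_c}$ satisfy $\|\xi_c\|_\infty\le C^{g-i_c}R$. Then there are labels of norm at most $C^gR$ that satisfy (b) for the closed channels and send $\xi_c$ from $s$ to $t$ at level $c$ for each open $c$.*

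**Proof.** Initially, concatenate the vectors $\xi_c$. In either operation, use the same $x$ in every copy, and the same vectors for the earlier open channels.

In a split, view $\xi_{c_j}$ as $h_j$ blocks in $\mathbb Z^{n_c}$. Give channel $c$, in the copy replacing $e$, the vector $\lambda_e(\xi_{c_1},\dots,\xi_{c_k})$, computed blockwise. Its norm is at most $C^{g-i_c}R$, so the induction hypothesis applies. At level $c_j$, this copy sends $\varphi_{j,e}\otimes\lambda_e(\xi)$ between its ends. Lemma 2.2(a) completes the flow.

In a closing, write $x=(x^1,\dots,x^M)$ and give copy $i$ the vector $(-1)^ix^i$. Each copy then sends its block of $x$ from its odd end to its even end. The new chords collect these blocks at $u_1$ and $u_0$. ∎

**Claim 3.3.** *Suppose that $c$ is open and $F$ does not join $s$ and $t$ at level $c$. Then some set $X$ contains $s$ but not $t$, and $\partial X$ contains no edge of $F$, no chord of level at most $c$, and at most $E^{i_c}$ path edges.*

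**Proof.** The initial case is immediate. For a channel that sees the copies in series, take the cut in one copy whose ends are not joined, and add all preceding copies to it.

For a new channel $c_j$, let $F^*$ be the set of template edges whose copies have their ends joined at the old level $c$. Then $F^*$ does not join the template's ends at level $j$. Let $X^*$ be the component of $s$ formed by $F^*$ and the template chords of level at most $j$.

Put a whole copy in $X$ if both its ends are in $X^*$, and leave it out if neither is. Each remaining copy corresponds to an edge outside $F^*$. Use the appropriate side of its inductive cut. There are at most $E$ such copies. ∎

For an open channel $c$, let $\alpha_c$ be the product of the ratios $D_j/E$ over the splits that produced it. The channels that reach depth $g$ in one phase satisfy

$$\sum_c\alpha_c\frac{n_c}{\nu}=\Big(\sum_j\frac{h_jD_j}E\Big)^g=\rho^g.$$

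Start a counter $\beta$ at 0, and increase it by $\eta\alpha_c/(2M)$ whenever a channel $c$ is closed. Since $1/M=n_c/(J\nu)$, each phase increases $\beta$ by exactly $\Delta$. Since $\alpha_c\ge E^{-g}$ and $J\ge(\rho E)^g$, we also have

$$\Delta\le\eta\alpha_c/2. \tag{3}$$

Let $\beta_0$ be the value of $\beta$ at the start of the current phase. The choice of $d$ gives $\beta_0<1-\eta$.

**Claim 3.4.** *Every admissible $F$ has $|F|\ge\beta W$. If $F$ also joins $s$ and $t$ at an open level $c$ of the current phase, then $|F|\ge(\beta_0+\eta\alpha_c)W$.*

**Proof.** At the start of a phase, its channel has no chord at or below its level. Joining the ends requires all $W\ge(\beta_0+\eta)W$ edges.

An admissible set is admissible in every copy. Thus a split preserves the first bound. Both operations preserve the second bound for the earlier open channels, since all copies must be joined.

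For a new channel $c_j$, at least $D_j$ of the $E$ copies must be joined at the old level $c$. Hence

$$\frac{|F|}W\ge\frac{(E-D_j)\beta+D_j(\beta_0+\eta\alpha_c)}E\ge\beta_0+\eta\alpha_{c_j}.$$

In a closing, the new test forces at least one of the $M$ copies to be joined. Using the old value of $\beta$, the inequality $\beta-\beta_0\le\Delta$, and (3), we get

$$\frac{|F|}W\ge\frac{(M-1)\beta+\beta_0+\eta\alpha_c}M\ge\beta+\frac{\eta\alpha_c}{2M}.$$

This is the new value of $\beta$. ∎

We can now finish the proof. Part (b) is Claim 3.2.

For (c), the final counter is $d\Delta\ge1-\eta$. By Claim 3.4, $F$ fails to defeat some test, say of channel $c$. Apply Claim 3.3 in each of its $M$ copies. Let $X$ be the union of the sides that contain the odd ends.

The chords added in that closing join vertices of equal parity, so they are not cut. Both $u_0$ and $u_M$ lie outside $X$. Later operations attach to this part of the path only at those two vertices, so they add nothing to $\partial X$. The other tests of $c$ belong to internally disjoint copies of this part. Finally, at most $ME^g\le C^{3g}$ path edges are cut. This proves (c).

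For (a), there are at most $2dk^g=O(C^{3g})$ operations, and each multiplies $W$ by at most $J$. Only splits increase row sums, by a factor of at most $C$.

We maintain a tree decomposition with $s$ and $t$ in a common bag. A split adds one bag containing the $E+1$ template vertices. A closing adds the path of bags $\{u_0,u_1,u_{i-1},u_i\}$. In both cases, the decomposition of each copy attaches to a bag containing its ends. ∎

## 4 Hardness of approximation

### 4.1 Capacitated networks of bounded treewidth

An instance of the *bounded equation problem* consists of $q\in\mathbb Z^n$, $y\in\mathbb Z$ and an integer $R\ge1$. It is a yes instance if $q^\top x=y$ has an integer solution with $\|x\|_\infty\le R$. It is a no instance if there is no integer solution with $\|x\|_\infty\le n^{1/4}R$. Throughout, we may assume that $n$ is large.

Put $w=\max\{E,3\}$ and $\delta_0=\log\rho/(20\log C)$, so that $0<\delta_0\le1/20$.

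**Proposition 4.1.** *Fix $\eta\in(0,1)$. An instance of the bounded equation problem can be transformed into an integer $W$ and a capacitated network of treewidth at most $w$, with fixed charges 0 and 1, such that:*

- *for a yes instance, some feasible flow costs $W$;*
- *for a no instance, every feasible flow costs at least $(2-\eta)W$.*

*The transformation takes time $2^{O(n^{1-\delta_0}\log(nR))}$ times a polynomial in the input length.*

**Proof.** Take $g=\lfloor\log n/(20\log C)\rfloor$, so that $C^{5g}\le n^{1/4}$. Pad $q$ with zeros until its length is a multiple of $J$, and apply Proposition 3.1. Number the channels $1,\dots,m$. Let $N$ be the total number of path edges, chords and tests, and put

$$Z=1+|y|+\|q\|_1C^{2g}R,\qquad Q=5N^2Z.$$

A chord of level $c$ becomes two opposite arcs of cost zero and capacity $2NZQ^{m-c}$. A test $(v,u)$ of channel $c$ adds $yQ^{m-c}$ to $b(v)$ and subtracts it from $b(u)$. A path edge $e$ receives the list

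$$\Lambda_e=\Big\{\sum_{c=1}^mQ^{m-c}\,q^\top\Phi_{c,e}z\ :\ z\in\mathbb Z^p,\ \|z\|_\infty\le C^gR\Big\}.$$

Replace each path edge $e=(u,v)$ by the following gadget. Choose an integer $\Omega$ larger than all absolute values in $\Lambda_e$. Add a node $o$ with supply $2\Omega$, and subtract $\Omega$ from each of $b(u)$ and $b(v)$. For each $\theta\in\Lambda_e$, add a node $o_\theta$ and three arcs:

- $(o,o_\theta)$, with fixed charge 1 and capacity $2\Omega$;
- $(o_\theta,u)$, with cost zero and capacity $\Omega-\theta$;
- $(o_\theta,v)$, with cost zero and capacity $\Omega+\theta$.

The gadget acts as a flow from $u$ to $v$, equal to its delivery to $v$ minus $\Omega$. It always costs at least 1. It can operate at cost exactly 1 precisely when this flow lies in $\Lambda_e$. The bags $\{u,v,o,o_\theta\}$ show that the treewidth remains at most $w$.

*Yes instances.* Take the labels that Proposition 3.1(b) gives for a solution $x$, and apply $q^\top$ to each channel's flow. Reroute the chord flow of channel $c$ on a spanning forest of the chords of level at most $c$. The flow on a forest edge is the net excess on one side of it, so its absolute value is at most $NZ$.

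Add the channels with weights $Q^{m-c}$. A chord of level $c$ then carries at most $NZ\sum_{c'\ge c}Q^{m-c'}\le2NZQ^{m-c}$. Each path edge carries a value from its list. The flow is feasible and costs $W$.

*No instances.* Suppose that a feasible flow costs less than $(2-\eta)W$. Let $F$ be the set of path edges whose gadgets cost at least 2. Then $|F|<(1-\eta)W$. Take $c$ and $X$ from Proposition 3.1(c). Each path edge $e\in\partial X$ carries a list value, given by some $z_e$ with $\|z_e\|_\infty\le C^gR$.

For every channel $c'$, define

$$\Gamma_{c'}=\sum_{e\in\partial X}\pm\,q^\top\Phi_{c',e}z_e-y\,t_{c'}.$$

The sum is over path edges, with sign $+$ for edges leaving $X$. The number $t_{c'}$ counts the first vertices of tests of $c'$ in $X$, minus the second vertices in $X$. Thus $|\Gamma_{c'}|\le NZ$ and $t_c=1$.

Every chord in $\partial X$ has level greater than $c$. Flow balance on $X$ therefore gives

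$$\Big|\sum_{c'}Q^{m-c'}\Gamma_{c'}\Big|\le2N^2ZQ^{m-c-1}.$$

If some $\Gamma_{c'}$ with $c'\le c$ were nonzero, the first such term would make the left side at least $(Q-2NZ)Q^{m-c'-1}$. This exceeds the right side. Hence $\Gamma_c=0$.

So $x=\sum_{e\in\partial X}\pm\Phi_{c,e}z_e$ solves $q^\top x=y$. Its norm is at most $C^{3g}\cdot C^g\cdot C^gR\le n^{1/4}R$, a contradiction.

*Size.* We have $\log W=O(n^{3/20}\log n)$ and $p=O(n^{1-\delta_0})$. Each list has at most $(2C^gR+1)^p$ entries. The number $N$ is polynomial in $W$. There are at most $dk^g=O(n)$ channels, so all numbers have polynomial length. ∎

### 4.2 Uncapacitated branching grids

**Proposition 4.2.** *Proposition 4.1 also holds with the network replaced by an uncapacitated branching grid with $T=w+1$ periods and fixed charges.*

**Proof.** Root the tree decomposition of the network in Proposition 4.1. Working down from the root, assign each node $u$ a period $\tau(u)\in[w+1]$, so that nodes in a common bag get different periods. The facilities are the bags, together with one leaf $l_a$ for each arc $a$. This leaf is a child of a bag containing both ends of $a$.

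Let $\Omega=2\sum_aU_a+\sum_u|b(u)|$. To make a grid arc a *wire*, give it cost zero, add $\Omega$ to the supply of its tail, and subtract $\Omega$ from that of its head. A wire carries any net flow that is at least $-\Omega$.

Represent $u$ by the nodes $v_{l,\tau(u)}$, where $l$ ranges over the bags containing $u$. Make the downward arcs between these nodes wires, and place the supply of $u$ at one of them.

For an arc $a=(u,u')$, make all forward arcs of $l_a$ wires. Place a demand $U_a$ in $l_a$, and increase the supply of $u'$ by $U_a$. The downward arc into $l_a$ in period $\tau(u)$ gets the cost of $a$. The one in period $\tau(u')$ gets cost zero. All remaining grid arcs get fixed charge $2W$.

In a flow that avoids the remaining arcs, the two arcs into $l_a$ carry $f_a$ and $U_a-f_a$ for some $0\le f_a\le U_a$. These values $f_a$ form a feasible flow of the original network, with the same cost. Conversely, every original feasible flow extends to the grid, because no wire needs a net flow larger than $\Omega$ in absolute value. Any other grid flow costs at least $2W$. ∎

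### 4.3 From lattices to bounded equations

We use two published results. Let $\mathcal L^*$ denote the dual lattice.

- **Transference [11].** Every point of $\mathbb R^n$ lies within distance $n/(2\lambda_1(\mathcal L))$ of $\mathcal L^*$.
- **Block reduction [12, 13].** For fixed $\theta\in(0,1)$, the closest vector problem can be approximated deterministically within a factor $\kappa=2^{O(n^\theta)}$, in time $2^{O(n^{1-\theta/2})}$ times a polynomial.

For the second statement, Schnorr's algorithm with block size $h$ approximates the shortest vector within $h^{O(n/h)}$, in time $h^{O(h)}$ times a polynomial [12]. Take $h\approx n^{1-\theta}\log n$. A factor-$\gamma$ algorithm for the shortest vector gives a factor-$\gamma^2\sqrt n$ algorithm for the closest vector [13].

**Lemma 4.3.** *Fix $\theta\in(0,1)$. In time $2^{O(n^{1-\theta/2})}$ times a polynomial, $n^2$-GapSVP reduces to $n$ instances of the bounded equation problem, each of polynomial length, with $2n$ unknowns and $\log R=O(n^\theta)$.*

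**Proof.** Take $\kappa$ to be an integer, and put $P=\kappa n^2$. For each unit vector $e_i$, compute a $\kappa$-approximate closest vector $y_i\in\mathcal L^*$ to $Pe_i$. If $\lambda_1(\mathcal L)>1$, transference gives

$$\|y_i-Pe_i\|_2\le P/(2n)\qquad\text{for all } i.$$

If one of these inequalities fails, we answer that $\lambda_1(\mathcal L)\le1$.

Otherwise, the map $Av=(\langle y_i,v\rangle)_{i\in[n]}$ takes $\mathcal L$ into $\mathbb Z^n$, and

$$\frac{P}{2\sqrt n}\|v\|_2\le\|Av\|_\infty\le2P\|v\|_2. \tag{4}$$

Let $B$ be the image under $A$ of the given basis. As in [14], let $B_j$ be $B$ with column $j$ doubled. Let $G_j$ be $B_j^{-1}$ with its entries reduced modulo 1 to $[0,1)$. Consider the system

$$G_jz-u=e_j/2,\qquad z,u\in\mathbb Z^n. \tag{5}$$

An integer vector $z$ extends to a solution exactly when $z=Av$ for some $v\in\mathcal L$ whose $j$th coefficient is odd.

Put $R=2nP$. A shortest nonzero vector has an odd coefficient. So if $\lambda_1(\mathcal L)\le1$, then by (4) some system (5) has a solution of $\ell_\infty$-norm at most $R$. If $\lambda_1(\mathcal L)>n^2$, then every solution of every system has

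$$\|z\|_\infty>R\sqrt n/4\ge(2n)^{1/4}R.$$

Finally, clear denominators and add the rows of (5) with weights $1,S,S^2,\dots$. Here $S$ is an integer exceeding twice every possible residual on the box of radius $(2n)^{1/4}R$. On that box, the resulting single equation is equivalent to (5). ∎

**Proof of Theorem 1.1.** Let $T=w+1$ and $\delta=\delta_0/4$. Given an algorithm with ratio below 2, choose $\eta\in(0,1)$ so that its ratio is below $2-\eta$. Apply Lemma 4.3 with $\theta=\delta_0/2$, and then Proposition 4.1 or 4.2. Each resulting network has size $2^{O(n^{1-\delta_0/2})}$ times a polynomial in the input length.

Discard the infeasible networks, using a maximum flow computation, and run the algorithm on the rest. If $\lambda_1(\mathcal L)\le1$, it returns a flow of cost below $(2-\eta)W$ for at least one network. If $\lambda_1(\mathcal L)>n^2$, no network has such a flow. The total time is $2^{O(n^{1-\delta})}$ times a polynomial in the input length. ∎

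## 5 Conclusions

Under the lattice assumption, fixing the number of periods does not make concave cost flows in distribution trees approximable within any constant ratio below 2, although it makes them solvable in pseudo-polynomial time. The obstruction comes from combining large numbers with network coding at constant treewidth.

The construction relies on unbounded branching, so it gives no lower bound for the serial grid of [1]. We have not tried to reduce the constant $T$. It would be interesting to find the smallest number of periods for which the theorem holds, and to decide whether the ratio 2 can be increased. Another question is whether the lattice assumption can be replaced by the Exponential Time Hypothesis.

## References

[1] S. Ahmed, Q. He, S. Li and G. L. Nemhauser. Minimum concave cost flows in capacitated grid networks. Revised as: On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. *SIAM J. Optim.* 26, 2016. arXiv:1602.08515.

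[2] C. Peikert. A decade of lattice cryptography. *Found. Trends Theor. Comput. Sci.* 10, 2016.

[3] C. P. M. van Hoesel and A. P. M. Wagelmans. Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Math. Oper. Res.* 26:339–357, 2001.

[4] S. O. Krumke, H. Noltemeier, S. Schwarz, H.-C. Wirth and R. Ravi. Flow improvement and network flows with fixed costs. *Operations Research Proceedings*, 1998.

[5] R. D. Carr, L. K. Fleischer, V. J. Leung and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.

[6] G. Even, G. Kortsarz and W. Slany. On network design problems: fixed cost flows and the covering Steiner problem. *ACM Trans. Algorithms* 1, 2005.

[7] Z. Li and B. Li. Network coding: the case of multiple unicast sessions. *Allerton Conference*, 2004.

[8] OpenAI. Integer multiplication below $n\log n$. Preprint, 2026. Cited from memory; no result of it is used.

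[9] H. Buhrman, R. Cleve, M. Koucký, B. Loff and F. Speelman. Computing with a full memory: catalytic space. *STOC*, 2014.

[10] M. Braverman, S. Garg and A. Schvartzman. Coding in undirected graphs is either very helpful or not helpful at all. *ITCS*, 2017.

[11] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296:625–635, 1993.

[12] C. P. Schnorr. A hierarchy of polynomial time lattice basis reduction algorithms. *Theoret. Comput. Sci.* 53:201–224, 1987.

[13] C. Dubey and T. Holenstein. Approximating the closest vector problem using an approximate shortest vector oracle. *APPROX*, 2011.

[14] O. Goldreich, D. Micciancio, S. Safra and J.-P. Seifert. Approximating shortest lattice vectors is not harder than approximating closest lattice vectors. *Inform. Process. Lett.* 71:55–61, 1999.
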